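# Order barriers for Hummel-Seebeck type methods with memory

Claude

*Autonomous unpublished manuscript*

**Barreras de orden para métodos tipo Hummel-Seebeck con memoria**

**Abstract.** A Hummel-Seebeck type method for $0\in f(x)+F(x)$ has order $2+\alpha$ when $\nabla^2f$ is $\alpha$-Hölder and $(f+F)^{-1}$ is pseudo-Lipschitz. We bound the worst-case local order of all implicit methods that use $f$ and $\nabla f$ at the earlier iterates and $\nabla f$ at the new one. Among these methods, the order $2+\alpha$ is optimal in every nonzero Banach space. For $f$ of class $C^s$ with $s>3$, the optimal order is $3$ in infinite dimension and $3+3^{-n^2/6+O(n)}$ in $\mathbb R^n$. We find it exactly for $n=2,3$ when $s\le4$. We also find it exactly for $n=1$, where it tends to $2+\sqrt3$ as $s\to\infty$.

*Key words and phrases.* Variational inclusions, implicit methods, optimal order, Hölder condition, cubic forms.

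*2020 Mathematics Subject Classification.* 65J15, 47H04, 65Y20.

**Resumen.** Acotamos el orden local, en el peor caso, de los métodos implícitos para $0\in f(x)+F(x)$ que usan $f$ y $\nabla f$ en los iterados anteriores y $\nabla f$ en el nuevo, cuando $(f+F)^{-1}$ es pseudo-Lipschitz. Si $\nabla^2f$ es $\alpha$-Hölder, el orden óptimo es $2+\alpha$. Para $f$ de clase $C^s$ con $s>3$, es $3$ en dimensión infinita y $3+3^{-n^2/6+O(n)}$ en $\mathbb R^n$.

*Palabras y frases clave.* Inclusiones variacionales, métodos implícitos, orden óptimo, condición de Hölder, formas cúbicas.

## 1. Introduction

In [8], Jean-Alexis used an expansion of Hummel and Seebeck [6] to obtain the iteration

$$0\in f(x_k)+\tfrac12\big(\nabla f(x_k)+\nabla f(x_{k+1})\big)(x_{k+1}-x_k)+F(x_{k+1}) \tag{1}$$

for the inclusion

$$0\in f(x)+F(x). \tag{2}$$

Jean-Alexis and Pietrus [9] proved that (1) generates a sequence of order $2+\alpha$ if $\nabla^2f$ is $\alpha$-Hölder, $F$ has closed graph and $(f+F)^{-1}$ is pseudo-Lipschitz. Related multipoint schemes are analyzed in [2, 5].

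Method (1) exceeds order two without a second derivative because it uses $\nabla f$ at the unknown point $x_{k+1}$. We ask how much this information can yield. We allow any rule in place of the trapezoidal formula, unlimited memory, and any finite degree of smoothness.

The order barriers known to us concern explicit methods. Brent, Winograd and Wolfe [4] proved that a scalar method using $f$ and $f'$ at all earlier iterates has order at most $3$. Woźniakowski [14] showed that, in several variables, memory does not raise the order of stationary methods when the earlier points may lie in arbitrary position. Van Lith, ten Thije Boonkkamp and IJzerman [10] obtained the barrier $3$ for linear multistep root-finders, and set the implicit ones aside. The result of [4] does not extend to implicit methods: we shall see that the scalar barrier becomes $2+\sqrt3$. Memory also gives an order above $3$ in every finite dimension, by an amount governed by the number of singular points that can be prescribed on a cubic form.

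Our lower bound follows the idea, used in [4, 14], of moving the zero without changing the data already used. The additional difficulty is that an implicit method chooses the point $x_{k+1}$ at which the perturbation must be critical. For instance, a scalar cubic with a double zero at $x_k$ and a critical point at $x_k+\frac23(x^*-x_k)$ vanishes at $x^*$, so it cannot move that zero. This is the node in Jarratt's method [7]. Our fast methods borrow the classical devices of interpolating at past iterates [12, 13] and of keeping the nodes in general position [11].

Throughout, $X\ne\{0\}$ is a real Banach space, $\Omega$ is its open unit ball, and $\mathbb B_r(x)$ is a closed ball. The space $\mathbb R^n$ is Euclidean. After a translation and a dilation, we may assume that the starting point is $x_0=0$ and that $f$ is defined on $\Omega$. For $s=m+\alpha$, with $m\ge2$ an integer and $0<\alpha\le1$, put

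$$\|f\|_s=\max\Big\{\max_{0\le i\le m}\sup_\Omega\|\nabla^if\|,\ \sup_{x\ne y}\frac{\|\nabla^mf(x)-\nabla^mf(y)\|}{\|x-y\|^\alpha}\Big\}.$$

The class $C^s$ consists of the functions for which this norm is finite.

A *problem with constants* $(K,M,a,\delta)$ consists of a function $f:\Omega\to X$ with $\|f\|_s\le K$, a map $F:X\to2^X$ with closed graph, and a solution $x^*$ of (2) with $\|x^*\|\le\delta$. These must satisfy the pseudo-Lipschitz condition

$$\operatorname{dist}\big(x,(f+F)^{-1}(y')\big)\le M\|y-y'\| \tag{3}$$

for all $y,y'\in\mathbb B_a(0)$ and $x\in(f+F)^{-1}(y)\cap\mathbb B_a(x^*)$.

An *implicit method* is any rule that accepts or rejects a candidate $x_{k+1}\in\Omega$ on the basis of

$$F,\qquad\big(x_j,f(x_j),\nabla f(x_j)\big)_{0\le j\le k},\qquad x_{k+1},\qquad\nabla f(x_{k+1}). \tag{4}$$

No continuity is required of the rule. A *run* is a finite or infinite sequence, starting at $x_0$, all of whose steps are accepted. Method (1) is an example, and so are its damped, inexact and multistep variants that use only (4). As in [9], we count steps and not the work of finding an accepted point.

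An order $\tau>1$ is *attainable* if for all $K,M,a>0$ there are a method and a $\delta>0$ such that, on every problem with constants $(K,M,a,\delta)$:

- every finite run can be continued;
- every infinite run converges to a solution $\bar x$, with $\|x_k-\bar x\|=O(e^{-c\tau^k})$ for some $c>0$.

We write $p(X,s)$ for the supremum of the attainable orders. Since $\|f\|_{s'}\le2\|f\|_s$ for $s'\le s$, an attainable order remains attainable when $s$ increases.

## 2. Main result

For $s>3$, write $s=3+\nu_0+\dots+\nu_J$, where $J\ge0$, $\nu_i=2$ for $i<J$, and $0<\nu_J\le2$. For an integer $R\ge1$, let $\theta(R,s)$ be the unique positive root of

$$t=3+\sum_{i=0}^J\nu_i\,t^{-R-i}.$$

Finally, put

$$R_n=\Big\lceil\frac{(n+1)(n+2)}6\Big\rceil,\qquad R_n'=n-2+\Big\lfloor\frac{(n+1)(n+2)}6\Big\rfloor .$$

**Theorem 2.1.** *The optimal order of implicit methods has the following properties.*

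*(i) If $2<s\le3$, then $p(X,s)=s$ for every $X$.*

*(ii) If $s>3$ and $X$ is infinite-dimensional, then $p(X,s)=3$.*

*(iii) If $s>3$, then $p(\mathbb R,s)=\theta(1,s)$. This number increases to $2+\sqrt3$ as $s\to\infty$.*

*(iv) If $s>3$ and $n\ge2$, then*

$$\theta\big(R_n',\min\{s,4\}\big)\le p(\mathbb R^n,s)\le\theta(R_n,s). \tag{5}$$

*In particular, $p(\mathbb R^n,s)=3+3^{-n^2/6+O(n)}$ for each fixed $s>3$. For $0<\alpha\le1$, the numbers $p(\mathbb R^2,3+\alpha)$ and $p(\mathbb R^3,3+\alpha)$ are the positive roots of $t^3=3t^2+\alpha$ and $t^5=3t^4+\alpha$, respectively.*

*If $\tau$ is one of the values of $p$ in (i)–(iii), or the left side of (5), then $\tau$ is attained by a method whose runs satisfy*

$$\|x_{k+1}-\bar x\|\le c\,\|x_k-\bar x\|^\tau\qquad(k\ge1). \tag{6}$$

Part (i) says that, under the hypotheses of [9], no use of the data (4) improves on the order of (1). For $s=4$, the optimal orders in dimensions $1,2,3$ are approximately $3.303$, $3.104$ and $3.012$. We do not determine the exact value when $n\ge4$ and $s>3$, or when $n=2,3$ and $s>4$.

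The proof rests on four lemmas. The first two produce slow runs, and the last two produce fast methods.

**Lemma 2.2.** *There is an absolute constant $\Lambda$ with the following property. Let $Q$ be a continuous cubic form on $X$ with $\sup_{\|h\|\le1}|Q(h)|=1$, and let $x,z\in X$ and $\rho>0$. Then some $z'\in\mathbb B_{\Lambda\rho}(z)$ satisfies*

$$|Q(y-x)|\ge\rho^3,\qquad\|\nabla Q(y-x)\|\le|Q(y-x)|/\rho\qquad\text{for all }y\in\mathbb B_{2\rho}(z').$$

*Proof of Lemma 2.2.* Let $\mu$ be the supremum of $|Q(\cdot-x)|$ on $\mathbb B_{\Lambda\rho}(z)$. On a line with unit direction $h$, the function $Q(\cdot-x)$ is a polynomial of degree at most three with cubic coefficient $Q(h)$. All norms on such polynomials are equivalent.

Using lines through $z$, we get $\mu\ge(\Lambda\rho)^3/c_0$, and we bound $|Q(\cdot-x)|$ by an absolute multiple of $\mu$ on $\mathbb B_{3\Lambda\rho}(z)$. Using arbitrary lines, we then get $\|\nabla Q(\cdot-x)\|\le c_0\mu/(\Lambda\rho)$ on $\mathbb B_{2\Lambda\rho}(z)$. Here $c_0\ge1$ is absolute.

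Take $\Lambda=8c_0$, and choose $z'\in\mathbb B_{\Lambda\rho}(z)$ with $|Q(z'-x)|\ge3\mu/4$. On $\mathbb B_{2\rho}(z')$ the gradient has norm at most $\mu/(8\rho)$, so $|Q(\cdot-x)|\ge\mu/2\ge\rho^3$ there. ∎

Let $0<\varepsilon\le1/4$, and let $\mathcal E_\varepsilon$ be the set of $f:\Omega\to X$ with $\|f-I\|_s\le\varepsilon$, where $I$ is the identity. By the contraction principle, each such $f$ has a unique zero $x^*$. Together with $F\equiv\{0\}$, it forms a problem with constants $(2,2,\frac12,\varepsilon)$.

**Lemma 2.3.** *Consider an implicit method whose finite runs can be continued for every $f\in\mathcal E_\varepsilon$. Suppose that one of the following holds:*

*(a) $\tau>s$;*

*(b) $X$ is infinite-dimensional and $\tau>3$;*

*(c) $X=\mathbb R^n$, $s>3$ and $\tau>\theta(R_n,s)$.*

*Then there are $A>0$, $f\in\mathcal E_\varepsilon$ and an infinite run for $f$ such that $\|x_k-x^*\|\ge e^{-A\tau^k}$ for all $k$.*

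*Proof of Lemma 2.3.* Write $R=R_n$ in case (c). In the three cases put, respectively,

$$\sigma=s,\qquad\sigma=3,\qquad\sigma=3+\sum_{i=0}^J\nu_i\tau^{-R-i}.$$

Then $\sigma<\tau$. Let $\lambda=10^{-4}$ and $\rho_k=e^{-A\tau^k}$ for $k\in\mathbb Z$. Take $A$ so large that $(\Lambda+1)\rho_0\le\lambda\varepsilon$ and $(\Lambda+1)\rho_{k+1}\le\lambda\rho_k$ for $k\ge0$. The letter $C$ denotes constants independent of $k$ and $A$. A *double zero* of a function is a point where the function and its derivative both vanish.

*Step 1: the construction.* We construct functions $f_k\in\mathcal E_\varepsilon$ with zeros $z_k$, and points $x_k$ such that $x_0,\dots,x_k$ is a run for $f_k$. We also construct balls $B_k=\mathbb B_{d_k}(z_k)$. For $j<0$, set $d_j=1$ and $z_j=0$.

Once $x_k$ is known, choose a cubic form $Q_k$ of norm one as follows.

- In case (a), $Q_k$ is arbitrary.
- In case (b), $Q_k$ is the cube of a functional that annihilates all $x_j-x_k$ with $j<k$.
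- In case (c), require $\nabla Q_k(x_j-x_k)=0$ for the indices $j\ge0$ with $k-R<j<k$. These are at most $n(R-1)<\binom{n+2}3$ linear conditions, so $Q_k$ exists. By Euler's identity, these points are double zeros of $Q_k$.

Each index will be called *active* or *idle*. The index $0$ is active. For $k\ge1$, let $x_k$ be any continuation of the run for $f_{k-1}$, and call $k$ active if $\|x_k-z_{k-1}\|\le2\lambda d_{k-1}$.

If $k$ is idle, put $f_k=f_{k-1}$, $z_k=z_{k-1}$ and $d_k=\lambda d_{k-1}$. If $k$ is active, put $d_k=\rho_k$, and let $z_k$ be the point given by Lemma 2.2 for $Q_k,x_k,z_{k-1},\rho_k$. We take $f_0=I-z_0$. For the other active indices, $f_k$ is defined in Step 3.

These choices give

$$\rho_k\le d_k\le\lambda d_{k-1},\qquad B_k\subset B_{k-1},\qquad\|z_k-x_k\|>2d_k. \tag{7}$$

For active $k$, the last inequality holds because $Q_k(\cdot-x_k)$ has no zero in $\mathbb B_{2\rho_k}(z_k)$. For active $k$ we also have

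$$x_k\in B_{k-1},\qquad B_k\subset\mathbb B_{3\lambda d_{k-1}}(x_k). \tag{8}$$

Choose a functional $\ell_j$ of norm one with $\ell_j(z_j-x_j)=\|z_j-x_j\|$, and put

$$L_j(x)=\ell_j(x-x_j),\qquad W_k=\prod_{j=0}^kL_j^2,\qquad W_{-1}=1.$$

By (7), $L_j\ge d_j$ on $B_j$. The product rule gives $\|W_k\|_s\le C^{k+1}$. In cases (b) and (c), where $\tau>3$, we have on $B_k$

$$W_k\ge\rho_k^{2\tau/(\tau-1)}\ge\rho_k^3,\qquad\frac{\|\nabla W_k\|}{W_k}\le\sum_{j=0}^k\frac2{d_j}\le\frac3{d_k}. \tag{9}$$

*Step 2: a perturbation that preserves the data.* Suppose that $k+1$ is active, and write $y=x_{k+1}$ and $z=z_{k+1}$. Both points lie in $B_k$, and $\|z-y\|\le3\lambda d_k$. We claim that there is a real function $g$, with double zeros at $x_0,\dots,x_k$, such that

$$\nabla g(y)=0,\qquad g(z)\ne0,\qquad\|g\|_s\le C^{k+1}\rho_k^{-\sigma}|g(z)|. \tag{10}$$

**Case (a).** Fix a smooth function $\psi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Take $g=\prod_{j=0}^k\psi(L_j/d_k)$. It vanishes near each $x_j$ and equals $1$ near $B_k$. By scaling, $\|g\|_s\le C^{k+1}d_k^{-s}$, which gives (10).

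**Cases (b) and (c), with $k$ idle.** Take

$$g(x)=W_k(x)\Big(1-\frac{\nabla W_k(y)(x-y)}{W_k(y)}\Big).$$

Then $\nabla g(y)=0$. By (9), $\|g\|_s\le C^{k+1}/d_k$ and $g(z)\ge\frac12W_k(z)\ge\frac12d_k^2\rho_{k-1}^3$. Since $k$ is idle, $d_k\ge\lambda\rho_{k-1}$. Hence

$$\|g\|_s/g(z)\le C^{k+1}\rho_{k-1}^{-6}\le C^{k+1}\rho_k^{-2},$$

which gives (10).

**Cases (b) and (c), with $k$ active.** We first find a function $G=Q_k(\cdot-x_k)V$, with double zeros at $x_0,\dots,x_k$, such that $\Gamma=|G(y)|$ satisfies

$$\|G\|_s\le C\rho_k^{-\sigma}\Gamma. \tag{11}$$

In case (b), take $V=1$. Then (11) follows from Lemma 2.2.

In case (c), fix a smooth function $\chi$ equal to $1$ on $\mathbb B_{1/4}(0)$ and to $0$ outside $\mathbb B_{1/2}(0)$. Put

$$d=d_{k-R-J},\qquad S=\{0\le j\le k-R:\ \|x_j-x_k\|<d\},$$

$$V(x)=\chi\Big(\frac{x-x_k}d\Big)\prod_{j\in S}\Big(\frac{L_j(x)}d\Big)^2.$$

The function $V$ has a double zero at each $x_j$ with $j\le k-R$, and $Q_k$ supplies the remaining ones. By (8), $\|x_j-x_k\|\ge L_j(x_k)\ge d_j$ for $j<k$. Thus $S$ is contained in $\{k-R-i:0\le i<J\}$.

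In the variable $(x-x_k)/d$, the function $G/d^3$ is $\chi$ times a polynomial with bounded degree and bounded coefficients. Therefore $\|G\|_s\le Cd^{3-s}$. By (8), the cutoff equals $1$ near $B_k$. Since $d_{k-R-i}\le d$ for $i<J$, it follows that

$$\Gamma\ge\rho_k^3\prod_{i=0}^{J-1}(d_{k-R-i}/d)^2 .$$

Consequently

$$\frac{\|G\|_s}\Gamma\le C\rho_k^{-3}\prod_{i=0}^Jd_{k-R-i}^{-\nu_i}\le C\rho_k^{-\sigma},$$

which is (11).

We now correct $G$ so that $y$ becomes a critical point. Put $W=W_{k-1}$, $w=y-x_k$ and $r=\|w\|$. Then $\rho_k\le r\le3\lambda d_{k-1}$. Near $B_k$, the function $V$ is a constant multiple of a subproduct of $W$. So the logarithmic derivative estimate in (9) and Lemma 2.2 give, on $B_k$,

$$\frac{\|\nabla V\|}V\le\frac1{4r},\qquad\frac{\|\nabla W\|}W\le\frac1{4r},\qquad\frac{\|\nabla G\|}{|G|}\le\frac2{\rho_k}. \tag{12}$$

Define

$$\beta=\frac{\nabla W(y)}{W(y)},\qquad\kappa=\frac{\nabla G(y)w}{2+\beta(w)},\qquad b=\nabla G(y)-\kappa\beta.$$

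Then $b(w)=2\kappa$. Euler's identity for $Q_k$ and (12) yield

$$\frac\kappa{G(y)}=\frac{3+\nabla V(y)w/V(y)}{2+\beta(w)}\in\Big[\frac{11}9,\frac{13}7\Big]. \tag{13}$$

In particular, $|\kappa|\le2\Gamma$ and $\|b\|\le3\Gamma/\rho_k$. Choose a functional $\ell$ with $\ell(w)=1$ and $\|\ell\|=1/r$, and put

$$q(h)=b(h)\ell(h)-\kappa\ell(h)^2,\qquad g(x)=G(x)-q(x-x_k)\frac{W(x)}{W(y)}.$$

The function $g$ has the required double zeros. Since $q(w)=\kappa$ and $\nabla q(w)=b$, we have $\nabla g(y)=0$. By (13), $|g(y)|=|G(y)-\kappa|\ge2\Gamma/9$.

It remains to pass from $y$ to $z$ and to bound the norm of $g$. We have

$$|q(h)|\le\frac{5\Gamma}{\rho_kr}\|h\|^2,\qquad\|\nabla q(h)\|\le\frac{10\Gamma}{\rho_kr}\|h\|. \tag{14}$$

On $B_k$, (12) gives $|G|\le e^4\Gamma$ and $W\le e^{1/2}W(y)$, and also $\|x-x_k\|\le3r$. Hence, on $B_k$,

$$\|\nabla g\|\le\Big(2e^4+e^{1/2}\big(30+\tfrac{45}4\big)\Big)\frac\Gamma{\rho_k}\le\frac{200\,\Gamma}{\rho_k}.$$

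Therefore $|g(z)|\ge(\frac29-600\lambda)\Gamma\ge\Gamma/9$. Finally, $W(y)\ge\rho_{k-1}^3\ge\rho_k$, so (14) gives $\|g-G\|_s\le C^{k+1}\rho_k^{-3}\Gamma$. Together with (11) and $\sigma\ge3$, this proves (10).

*Step 3: passage to the limit.* For active $k+1$, put

$$f_{k+1}(x)=f_k(x)-\frac{g(x)}{g(z_{k+1})}\,f_k(z_{k+1}).$$

This function vanishes at $z_{k+1}$ and has the same data (4) as $f_k$. So $x_0,\dots,x_{k+1}$ is a run for it. Since $\|f_k(z_{k+1})\|\le2\Lambda\rho_{k+1}$, (10) gives

$$\|f_{k+1}-f_k\|_s\le2\Lambda C^{k+1}\rho_k^{\tau-\sigma}\le\varepsilon2^{-k-2}$$

for all $k$, provided that $A$ is large enough. As $\|f_0-I\|_s\le\varepsilon/2$, every $f_k$ belongs to $\mathcal E_\varepsilon$, and the construction continues indefinitely.

The functions $f_k$ converge to some $f\in\mathcal E_\varepsilon$. The data used at a step never change afterwards, so $(x_k)$ is a run for $f$. The zero $x^*=\lim z_k$ of $f$ lies in every $B_k$. Hence $\|x_k-x^*\|\ge d_k\ge\rho_k$. ∎

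For method (1) and $f\in\mathcal E_\varepsilon$, the next iterate exists and is unique by the contraction principle. In that case the slow run of Lemma 2.3 is the only run.

We turn to fast methods. Fix an integer $N\ge1$, a number $\tau\ge2$ and unit vectors $v_1,v_2,\dots$. For small $\gamma>0$, put $r_j=\gamma^{1+\tau^j}$. At a step $k\ge N$, write $t_i=r_{k+1-i}$ for $1\le i\le N$, so that $t_i\le\gamma t_{i+1}$ for $i<N$. Call $y\in\Omega$ *well placed* if

$$x_{k+1-i}=y+t_iu_i\quad\text{with}\quad\|u_i-v_{k+1-i}\|\le3\sqrt\gamma\qquad(1\le i\le N). \tag{15}$$

**Lemma 2.4.** *Let $\mu_1,\dots,\mu_N\ge0$ satisfy $\sum\mu_i=s$ and $\sum\mu_i\tau^{1-i}=\tau$. Suppose that for each well placed candidate $y$, the data (4) determine a vector $E_k(y)$ such that*

$$\|E_k(y)-f(y)\|\le C\|f\|_s\prod_{i=1}^Nt_i^{\mu_i}, \tag{16}$$

*with $C$ independent of $f$, of the points, of $k$ and of small $\gamma$. Then $\tau$ is attainable, by a method satisfying (6).*

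*Proof of Lemma 2.4.* Write $x_j=z_j+r_jv_j$ for $j\ge1$, and prescribe $z_1=\dots=z_N=0$. For $k\ge N$, accept $x_{k+1}$ if and only if $\|z_{k+1}-z_k\|\le\sqrt\gamma\,r_k$ and

$$\operatorname{dist}\Big(0,\ E_k(x_{k+1})+\nabla f(x_{k+1})(z_{k+1}-x_{k+1})+F(z_{k+1})\Big)\le\gamma r_{k+1}. \tag{17}$$

We take $\gamma$ small in terms of $K,M,a$, and put $\delta=\sqrt\gamma\,r_N$.

The step restriction gives $\|z_l-z_j\|\le2\sqrt\gamma\,r_j$ for $l\ge j$. Thus every candidate that obeys it is well placed, and all the points lie in $\Omega\cap\mathbb B_a(x^*)$. The product in (16) equals $\gamma^{s-1}r_{k+1}$. Since $s>2$, the single-valued term in (17) differs from $f(z_{k+1})$ by at most

$$CK\gamma^{s-1}r_{k+1}+Kr_{k+1}^2\le\gamma r_{k+1}. \tag{18}$$

We show by induction that (2) has a solution within $\sqrt\gamma\,r_k$ of $z_k$. For $k=N$, the point $x^*$ is such a solution. If there is one at step $k$, then (18) shows that it is an acceptable choice of $z_{k+1}$. So the run can be continued. For any accepted choice, (17) and (18) give

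$$\operatorname{dist}\big(0,f(z_{k+1})+F(z_{k+1})\big)\le2\gamma r_{k+1}.$$

By (3), the distance from $z_{k+1}$ to the solution set is at most $2M\gamma r_{k+1}<\sqrt\gamma\,r_{k+1}$. This completes the induction.

The sequence $(z_k)$ converges to a point $\bar x$, which solves (2) because $F$ has closed graph. From $\|z_k-\bar x\|\le2\sqrt\gamma\,r_k$ we obtain $r_k/2\le\|x_k-\bar x\|\le2r_k$. Since $r_{k+1}=\gamma^{1-\tau}r_k^\tau$, (6) follows. ∎

The last lemma uses the cubic case of the Alexander–Hirschowitz theorem ([1]; see [3, Theorem 1.1 and Section 3]). It states that the cubic forms in $n\ge2$ variables whose gradients vanish at $l$ general points form a space of dimension $\max\{0,\binom{n+2}3-nl\}$, except for $(n,l)=(5,7)$, where the dimension is $1$. Real points are Zariski dense, so the statement also holds over $\mathbb R$.

**Lemma 2.5.** *Let $X=\mathbb R^n$, $n\ge2$ and $N=R_n'+1$. There are unit vectors $(v_j)$ and a constant $C$ with the following property for all small $\gamma$. If (15) holds, and $P$ is a real polynomial of degree at most three such that*

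$$\nabla P(y)=0,\qquad|P(x_{k+1-i})|\le\eta t_i^3,\qquad\|\nabla P(x_{k+1-i})\|\le\eta t_i^2\qquad(1\le i\le N),$$

*then $|P(y)|\le C\eta t_1^3$.*

*Proof of Lemma 2.5.* Call $(u_1,\dots,u_N)$ *good* if $u_1,\dots,u_n$ is a basis and the map

$$T\longmapsto\Big(\big(T[u_i,u_i,u_i]\big)_{2\le i<n},\ \big(T[u_i,u_i,\cdot\,]\big)_{n\le i\le N}\Big) \tag{19}$$

is injective on symmetric trilinear forms.

The second group in (19) involves $\lfloor(n+1)(n+2)/6\rfloor$ points. For general points, its kernel has dimension $n/3$ if $3$ divides $n$, dimension $1$ if $n=5$, and dimension $0$ otherwise. In every case the dimension is at most $n-2$. Each of the $n-2$ general points in the first group lowers a positive dimension by one.

The good tuples therefore form a nonempty Zariski open set, invariant under rescaling each vector. So there is a tuple of unit vectors all of whose cyclic shifts are good. This gives an $N$-periodic sequence $(v_j)$ for which every $(v_k,\dots,v_{k-N+1})$ is good. For small $\gamma$, the tuples in (15) are good as well, with uniformly bounded dual bases and uniformly bounded left inverses of (19).

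Write $P(y+h)=P(y)+\frac12H[h,h]+\frac16T[h,h,h]$, with $H$ and $T$ symmetric. Applying the hypotheses to $\nabla P(y+h)$ and to $P(y+h)-\frac12\nabla P(y+h)h$ at $h=t_iu_i$, we get

$$\Big\|H[u_i,\cdot\,]+\frac{t_i}2T[u_i,u_i,\cdot\,]\Big\|\le\eta t_i,\qquad\Big|P(y)-\frac{t_i^3}{12}T[u_i,u_i,u_i]\Big|\le C\eta t_i^3. \tag{20}$$

In particular,

$$\|H[u_j,\cdot\,]\|\le C(\eta+\|T\|)t_j,\qquad|P(y)|\le C(\eta+\|T\|)t_1^3. \tag{21}$$

Let $i\ge2$. For $j<i$, evaluate the first expression in (20) at $u_j$, and use the symmetry of $H$ and (21). For $j=i$, use the second inequalities in (20) and (21). Since $t_j\le\gamma t_i$ for $j<i$, we obtain

$$|T[u_i,u_i,u_j]|\le C(\eta+\gamma\|T\|)\qquad(2\le i\le N,\ 1\le j\le i).$$

These estimates control every component of (19), so $\|T\|\le C(\eta+\gamma\|T\|)$. For small $\gamma$ this gives $\|T\|\le C\eta$, and (21) finishes the proof. ∎

*Proof of Theorem 2.1.* Apply Lemma 2.3 to any method that attains some order for the constants $(2,2,\frac12,\delta)$, with $\varepsilon=\min\{\delta,\frac14\}$. This gives all the upper bounds on $p(X,s)$. For the lower bounds and for (6), we supply the estimates required by Lemma 2.4.

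**Parts (i) and (ii).** It suffices to treat $s\le3$. Take $N=1$, $\tau=\mu_1=s$ and any unit vectors $v_j$. With $h=y-x_k$, use the expression from (1),

$$E_k(y)=f(x_k)+\tfrac12\big(\nabla f(x_k)+\nabla f(y)\big)h.$$

As in [9], its error is of order $\|h\|^s$. Indeed,

$$f(y)-E_k(y)=\int_0^1\big(\tfrac12-t\big)\big(\nabla^2f(x_k+th)-\nabla^2f(x_k)\big)[h,h]\,dt,$$

which gives (16).

**Part (iii).** Take $N=J+2$, $v_j=1$, $\tau=\theta(1,s)$ and $(\mu_1,\dots,\mu_N)=(3,\nu_0,\dots,\nu_J)$. Note that $s=2N-1+\nu_J$. Let $\Pi$ be the polynomial of degree at most $2N-1$ that matches $f$ and $f'$ at $x_k,\dots,x_{k-N+1}$, and put $\omega(x)=\prod_{i=1}^N(x-x_{k+1-i})^2$.

For well placed $y$ and small $\gamma$, the nearest node dominates the logarithmic derivative of $\omega$, so $|\omega'(y)/\omega(y)|\ge1/t_1$. Define

$$E_k(y)=\Pi(y)+\frac{\omega(y)}{\omega'(y)}\big(f'(y)-\Pi'(y)\big).$$

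Writing $f-\Pi=\omega\phi$ near $y$, we find

$$E_k(y)-f(y)=\frac{\omega(y)^2}{\omega'(y)}\,\phi'(y),\qquad\phi'(y)=f[y,y,x_k,x_k,\dots,x_{k-N+1},x_{k-N+1}].$$

This divided difference has order $2N+1$. It is unchanged if we subtract from $f$ its Taylor polynomial at $y$ of degree $\lceil s\rceil-1\le2N$. The divided differences of order $2N-1$ of the remainder, at these nodes, are bounded by $C\|f\|_st_N^{\nu_J}$.

Apply the recurrence for divided differences twice, each time with the pair $y,x_{k-N+1}$. This is possible because both nodes occur twice, and it gives $|\phi'(y)|\le C\|f\|_st_N^{\nu_J-2}$. Hence

$$|E_k(y)-f(y)|\le C\|f\|_s\,t_1\,t_N^{\nu_J-2}\prod_{i=1}^Nt_i^2,$$

which is (16). As $s\to\infty$, the number $\theta(1,s)$ increases to the root larger than $3$ of $t=3+2/(t-1)$, which is $2+\sqrt3$.

**Part (iv).** For the lower bound it suffices to treat $s=3+\alpha$ with $0<\alpha\le1$. Take $N$ and $(v_j)$ from Lemma 2.5, and let $\tau=\theta(R_n',s)$. Put $\mu_1=3$, $\mu_N=\alpha$, and $\mu_i=0$ otherwise. For a real function $\varphi$, define

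$$|\varphi|_*^2=\sum_{i=1}^N\Big(t_i^{-6}\varphi(x_{k+1-i})^2+t_i^{-4}\|\nabla\varphi(x_{k+1-i})\|^2\Big).$$

For each component $\varphi$ of $f$, let $P$ minimize $|P-\varphi|_*$ among the polynomials of degree at most three with $\nabla P(y)=\nabla\varphi(y)$. This least squares problem uses only the data (4). Take $P(y)$ as the corresponding component of $E_k(y)$.

The cubic Taylor polynomial $P_0$ of $\varphi$ at $y$ is a competitor, and $|P_0-\varphi|_*\le C\|f\|_st_N^\alpha$. Hence $|P-P_0|_*\le2C\|f\|_st_N^\alpha$. Lemma 2.5, applied to $P-P_0$, gives

$$|P(y)-\varphi(y)|\le C\|f\|_s\,t_1^3t_N^\alpha .$$

This is (16), and (5) follows.

Since $R_2=R_2'=2$ and $R_3=R_3'=4$, the two sides of (5) coincide for $n=2,3$ and $s\le4$. Finally, the equation defining $\theta$ gives $\theta(R,s)-3\le3^{1-R}$. For $0<\alpha\le1$ it also gives

$$\theta(R,3+\alpha)-3\ge\alpha\,(3+3^{-R})^{-R}\ge\tfrac\alpha2\,3^{-R}.$$

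Therefore

$$\tfrac12\min\{s-3,1\}\,3^{-R_n'}\le p(\mathbb R^n,s)-3\le3^{1-R_n}.$$

Both $R_n$ and $R_n'$ equal $n^2/6+O(n)$, which proves the asymptotic formula. ∎

## References

[1] J. Alexander and A. Hirschowitz, *Polynomial interpolation in several variables*, J. Algebraic Geom. **4** (1995), 201–222.

[2] I. K. Argyros and S. Hilout, *Multipoint method for generalized equations under mild differentiability conditions*, Funct. Approx. Comment. Math. **38** (2008), no. 1, 7–19.

[3] M. C. Brambilla and G. Ottaviani, *On the Alexander–Hirschowitz theorem*, J. Pure Appl. Algebra **212** (2008), 1229–1251.

[4] R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math. **20** (1973), 327–341.

[5] C. Cabuzel and A. Piétrus, *Solving variational inclusions by a method obtained using a multipoint iteration formula*, Rev. Mat. Complut. **22** (2009), no. 1, 63–74.

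[6] P. M. Hummel and C. L. Seebeck Jr., *A generalization of Taylor's expansion*, Amer. Math. Monthly **56** (1949), 243–247.

[7] P. Jarratt, *Some fourth order multipoint iterative methods for solving equations*, Math. Comp. **20** (1966), 434–437.

[8] C. Jean-Alexis, *A cubic method without second order derivative for solving variational inclusions*, C. R. Acad. Bulg. Sci. **59** (2006), no. 12, 1213–1218.

[9] C. Jean-Alexis and A. Pietrus, *Superquadratic convergence of a Hummel-Seebeck type method*, Rev. Colombiana Mat. **43** (2009), no. 1, 1–8.

[10] B. S. van Lith, J. H. M. ten Thije Boonkkamp, and W. L. IJzerman, *Full linear multistep methods as root-finders*, Appl. Math. Comput. **320** (2018), 190–201.

[11] J. M. Ortega and W. C. Rheinboldt, *Iterative solution of nonlinear equations in several variables*, Academic Press, New York, 1970.

[12] R. B. Schnabel and P. D. Frank, *Tensor methods for nonlinear equations*, SIAM J. Numer. Anal. **21** (1984), 815–843.

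[13] J. F. Traub, *Iterative methods for the solution of equations*, Prentice-Hall, Englewood Cliffs, 1964.

[14] H. Woźniakowski, *Maximal stationary iterative methods for the solution of operator equations*, SIAM J. Numer. Anal. **11** (1974), 934–949.
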